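# All-Time Approximation of Slowed-Down State-Space Trajectories Using Untrained Random Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the noise-free autonomous network $x(k+1)=-\alpha x(k)+A\tanh x(k)$, where $|\alpha|\le1$ and the $N\times N$ weights are independent centered Gaussians of variance $g^2/N$ that are never adjusted. Let $g>1-|\alpha|$, fix $n$ and $\epsilon>0$, and let $N$ be large. With probability at least $1-\epsilon$, every infinite sequence in $[-1,1]^n$ is then reproduced within $\epsilon$ by the first $n$ neurons, sampled every $N$ steps and amplified by a fixed multiple of $\sqrt N$. Only the initial state depends on the target. Through a nonlinear readout that depends on $A$ but not on the target, the network also follows, at every step and for all time, every such sequence whose increments are at most $1/N$. The trajectories used have small amplitude, and for small trajectories the threshold $1-|\alpha|$ cannot be lowered.

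## I. INTRODUCTION

Approximation theorems for dynamic recurrent neural networks (DRNNs) usually fit the weights to the target. Jin, Nikiforuk, and Gupta [1] showed in this way that a discrete-time DRNN can approximate any trajectory on a finite interval, and they concluded that the approximation requires adaptive learning of the weights. One step of their proof points in another direction. Their network has no thresholds, so they store the constants they need in the initial state of additional neurons [1, Lemma 3]. This raises the question of how much the initial state can do alone.

Other finite-interval results with designed weights are those of Li [2] and of Funahashi and Nakamura [3]. Time-uniform results have been obtained under stability assumptions on the target [4], [5]. Reservoir computing leaves the recurrent weights random but trains a readout for each target, and feeds it back in order to generate trajectories [6]–[8]. Cotter and Conwell [9] designed fixed-weight networks whose states play the role of weights. The closest result is that of Williams *et al.* [10]. They approximate a system on a finite interval with random weights, a learned bias for every neuron, and an activation that can be switched off. The biases isolate a subnetwork that happens to resemble the target.

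This paper shows that the initial state is sufficient, even on the infinite interval. The weights are Gaussian with the usual scaling, and there are no biases or inputs. The gain need only exceed the value at which the origin loses stability, which is where mean-field theory places the onset of chaos [11], [12]. One draw of a large network then approximates all targets in a given cube to a given accuracy, with no stability or regularity assumption on the system that produces them. The price is a slowdown proportional to the number of neurons, an amplified output, and an exactly specified initial state.

The proof uses the modes whose eigenvalues lie within $O(1/N)$ of the unit circle. Their powers obey a Lotka–Volterra system with random coefficients. Because the weight matrix is far from normal, the fluctuations of these coefficients do not vanish as $N\to\infty$. A large network therefore contains a close copy of any prescribed Lotka–Volterra system with equal growth rates, and we prescribe one that plays back an arbitrary stored sequence. Complicated dynamics from interacting oscillatory modes goes back to Ruelle and Takens [13], realization of prescribed dynamics by Lotka–Volterra systems was studied by Kozlov and Vakulenko [14], and carrying a message in a chaotic itinerary is the idea of [15].

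Section II gives the model and the known results that are used. Section III embeds the Lotka–Volterra system into the network. Section IV proves the approximation theorems, and Section V concludes.

## II. UNTRAINED DYNAMIC RECURRENT NEURAL NETWORKS

Consider the autonomous DRNN of [1],

$$x(k+1)=-\alpha x(k)+A\sigma(x(k)),\qquad x\in\mathbb R^N, \tag{1}$$

where $\sigma=\tanh$, $-1\le\alpha\le1$, and the entries of $A$ are independent $\mathcal N(0,g^2/N)$ variables. Except in Proposition 1, assume that

$$g>1-|\alpha|. \tag{2}$$

This says that the circle $|\mu-\alpha|=1$ meets the open disc $|\mu|<g$. With $M=A-\alpha I$ and $\phi(x)=\sigma(x)-x$, the network is $x(k+1)=Mx(k)+A\phi(x(k))$.

Functions and products of vectors are taken componentwise. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm tr}$ for the trace norm, and $|\cdot|$ for the maximum norm in a space of fixed dimension. The letters $c$ and $C$ without subscripts denote positive constants independent of $N$.

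The eigenvalues $\mu_a$ of $A$ are almost surely simple. Write those of $M$ as

$$\lambda_a=\mu_a-\alpha=e^{\xi_a/N+\mathrm i\theta_a}.$$

Let $r_a$ and $l_a$ be right and left eigenvectors with $\|r_a\|=1$ and $l_a^Tr_b=\delta_{ab}$, chosen conjugate for conjugate eigenvalues. Put $\kappa_a=\|l_a\|/\sqrt N$.

Fix $\gamma=1/100$. A mode $a$ is *neutral* if $|\xi_a|\le N^\gamma$. Let $\mathcal N$ be the set of neutral modes and $\mathcal N^+$ the subset with $\operatorname{Im}\mu_a>0$. Let $\Pi$ be the spectral projection onto the nonneutral modes, and put

$$R(\zeta)=(\zeta-M)^{-1},\qquad S(\zeta)=AR(\zeta)\Pi,\qquad \mathbb A=\{\zeta:|\log|\zeta||\le N^{\gamma-1}/2\}.$$

For $a,b\in\mathcal N^+$ define the interaction coefficient

$$c_{ab}=-(2-\delta_{ab})\frac{\mu_a}{\lambda_a}\,N\sum_i l_a(i)\,r_a(i)\,|r_b(i)|^2. \tag{3}$$

The following results are used without proof.

**(R1)** [16]–[18] The real eigenvalues of $\sqrt NA/g$ have density bounded by an absolute constant. Those in the upper half-plane have correlation functions

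$$\rho_k(z_1,\dots,z_k)=\prod_j(-\mathrm i\varpi(z_j))\ \operatorname{Pf}\big[(s-t)e_{N-2}(st)\big]_{s,t\in(z_1,\bar z_1,\dots,z_k,\bar z_k)},$$

where $e_m(z)=\sum_{j\le m}z^j/j!$ and $\varpi(x+\mathrm iy)=(2\pi)^{-1/2}e^{y^2-x^2}\operatorname{erfc}(\sqrt2y)$.

**(R2)** [16] Given its spectrum, and for any ordering of the real eigenvalues and conjugate pairs, $A$ is orthogonally similar to a block upper triangular matrix $T$ with the following law. The entries above the diagonal blocks are independent $\mathcal N(0,g^2/N)$ variables, independent of those blocks. The block of $x\pm\mathrm iy$ is $\left[\begin{smallmatrix}x&b\\-b'&x\end{smallmatrix}\right]$ with $bb'=y^2$, and $s=|b-b'|$ has density proportional to $s(s^2+4y^2)^{-1/2}e^{-Ns^2/2g^2}$.

**(R3)** [19] For each fixed $m$, $\|A^m\|\le(m+1)g^m+o(1)$ in probability. In particular, the spectral radius is at most $g+o(1)$.

**(R4)** [20] Under Haar measure on $SO(N)$, a function with Lipschitz constant $1$ deviates from its mean by $t$ with probability at most $2e^{-cNt^2}$. Also, $\operatorname{Var}F\le CN^{-1}\mathbb E\|\nabla F\|^2$.

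**(R5)** [21]–[23] A compact hyperbolic set of a flow persists under $C^1$-small perturbations, with uniform constants and an orbit equivalence close to the identity. A compact normally attracting critical manifold of a smooth singularly perturbed system persists, and the vector field on it is $C^1$-close to the reduced one. Exponential dichotomies on $\mathbb R$ persist under uniformly small perturbations.

## III. EMBEDDING A LOTKA–VOLTERRA SYSTEM INTO THE UNTRAINED DRNN

We first construct the system to be embedded. In logarithmic coordinates a Lotka–Volterra system has the form

$$\dot p=V(p)=\varrho+Be^p,\qquad p\in\mathbb R^d. \tag{4}$$

**Lemma 1:** Let $0<\epsilon<1$, and let $\mathcal A\subset[-1,1]^n$ be a finite $\epsilon$-net containing $0$. There are integers $d>n$ and $J$, constants $C_0,\eta_0>0$, an affine map $y(p)=Lp+y_0\in\mathbb R^n$, and a compact neighborhood $\mathcal U$ of a pair $(\mathbf 1,B_0)$ with the following properties.

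For $(\varrho,B)\in\mathcal U$, the matrix $B$ is invertible and (4) has a compact hyperbolic set without equilibria, with bounds uniform over $\mathcal U$. For each *itinerary* $\omega\in\mathcal A^{\mathbb Z}$ this set contains a solution $p_\omega$, with instants $t_m(\omega)$ satisfying $t_0=0$ and $\frac12\le t_{m+1}-t_m\le2$, such that:

a) The first $n$ components of $p_\omega$ lie in $[-\epsilon,\epsilon]$.

b) If $\omega_{m-J},\dots,\omega_m$ are within $2\epsilon$ of $y^*\in[-1,1]^n$, then $|y(p_\omega)-y^*|\le4\epsilon$ on $[t_m,t_{m+1}]$.

c) If $\omega_l=\omega_l'$ for all $l\le m$, where $m\ge0$, then $|t_m(\omega)-t_m(\omega')|\le C_0$, and for $t\le t_m(\omega)$,

$$|p_\omega(t)-p_{\omega'}(t)|\le C_0e^{-\eta_0(t_m(\omega)-\max(t,0))}.$$

**Proof:** We begin with a smooth system. Take the Rayleigh oscillator $\dot a_1=a_2$, $\dot a_2=-a_1+a_2-a_2^3$, with time scaled so that its hyperbolic limit cycle has period one. The maximum of $a_2$ occurs at just one point of the cycle, since $a_1=a_2-a_2^3$ there. Place the maxima at the half-integers. Choose a smooth $\psi\ge0$ so that $\psi(a_2(t))$ is a train of narrow pulses of unit area around these instants.

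Let $\mathrm{rd}:\mathbb R^n\to\mathbb R^n$ be smooth and, near each point of $\mathcal A$, equal to that point. Add the $\mathbb R^n$-valued equations

$$\dot u_j=j\nu u_j+\iota\quad(j=\pm1,\pm2),\qquad \dot y=\chi(\iota-y),$$

$$\iota=\psi(a_2)\,\mathrm{rd}(q),\qquad q=u_1-u_{-1}-2u_2+2u_{-2}.$$

Given $\omega$, take the bounded solutions of the linear equations driven by $\iota(t)=\psi(a_2(t))\omega_{\lfloor t\rfloor}$. Then $q$ is the convolution of $\iota$ with $2e^{-2\nu|t|}-e^{-\nu|t|}$. If $\nu$ is large and the pulses are then made narrow, $q$ is close to $\omega_m$ throughout the $m$th pulse. These functions therefore solve the autonomous system, and $\partial\iota/\partial q=0$ along them.

Their variational equation is block triangular, with the oscillator and the hyperbolic linear filters on the diagonal. Hence they form a hyperbolic set, which is a suspension of the full shift on $\mathcal A$. For small $\chi$ and then large $J$, the moving average $y$ satisfies b) with $3\epsilon$ in place of $4\epsilon$.

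The nonlinear terms depend only on $(a_2,q)$. These are derivatives of linear functions of the state, since $q=\frac d{dt}(u_1+u_{-1}-u_2-u_{-2})/\nu$. Thus the system has the form

$$\dot X=HX+G(QHX),\qquad QG=0,\qquad H\text{ invertible}.$$

On a large ball, approximate $G$ in $C^1$ by $\beta_0+\sum_j\beta_j\log(1+\ell_j)$, where all $\beta_j\in\ker Q$ and the $\ell_j$ are linear forms bounded by $1/2$ on the ball. This is possible because derivatives of $\log(1+s\ell)$ at $s=0$ give all powers of $\ell$, and powers of linear forms span the polynomials.

Introduce variables $\pi_j$, put $\Xi=HX+\beta_0+\sum_j\beta_j\pi_j$, and consider

$$\dot X=E(\Xi),\qquad \epsilon'\dot\pi_j=1+\ell_j(QE(\Xi))-e^{\pi_j},\qquad E(\Xi)=\frac{e^{\epsilon''\Xi}-1}{\epsilon''}.$$

At $\epsilon''=0$ one has $E(\Xi)=\Xi$ and $Q\Xi=QHX$. The critical manifold $\pi_j=\log(1+\ell_j(QHX))$ is then attracting and carries the approximating field. By (R5), the hyperbolic set persists for small $\epsilon'$ and then small $\epsilon''>0$. In the affine coordinates $p=(\epsilon''\Xi,\pi)$ the system has the form (4), and $y$ is affine in $p$.

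Prepend $n$ species with $\dot p_i=1-e^{p_i}$, resting at $p_i=0$. Replace every other growth rate $\varrho_j$ by $1+(\varrho_j-1)e^{p_1}$. Now $\varrho=\mathbf 1$, and the set is still hyperbolic. Perturb $B$ to an invertible $B_0$ and take $\mathcal U$ small. Let $t_m$ be the crossing times of the section at oscillator phase zero. Properties a) and b) persist.

If two itineraries agree up to $m$, hyperbolicity makes their $l$th crossing points, and hence their $l$th return times, differ by $O(e^{-c(m-l)})$ for $l\le m$. Summing these differences from $l=0$ gives c). ∎

Put $I^*=-B^{-1}\varrho$. Integration of (4) gives Volterra's identity

$$\int_t^{t'}(e^{p}-I^*)=B^{-1}\big(p(t')-p(t)\big). \tag{5}$$

All bounded solutions thus have the same mean, which will allow the remaining modes of the network to be controlled for all time.

The next three lemmas concern the random matrix. Their proofs borrow the pseudospectral area argument of [24], the negative second moment identity of [25], and the product formula for eigenvector norms used in [26].

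**Lemma 2:** With probability tending to one, $\|A\|\le3g$ and the following hold.

a) No neutral eigenvalue is real, and $\sum_{a\in\mathcal N}(1+\kappa_a^2)/(1+|\xi_a|)\le\log^3N$. In particular, $|\mathcal N|$ and $\max_{\mathcal N}\kappa_a^2$ are at most $N^{\gamma+o(1)}$.

b) For integers $m_a$ with $0<\sum|m_a|\le4$, the number $\sum_{a\in\mathcal N^+}m_a\theta_a$ is at distance at least $N^{-17\gamma}$ from $2\pi\mathbb Z$.

c) For distinct $a,b\in\mathcal N$, $|r_a^*r_b|\le N^{-1/4}$ and $|l_a^*l_b|\le N^{-1/4}\|l_a\|\|l_b\|$.

d) On $\mathbb A$, the trace norms of $R(\zeta)\Pi$ and $S(\zeta)$ are at most $N^{3/2-\gamma/3}$.

Moreover, $\sum_{a\in\mathcal N}(1+\kappa_a^2)(1+|\xi_a|)^{-5/4}$ is bounded in probability.

**Proof:** One has $\varpi(z)\le e^{-|z|^2}/(2\pi\operatorname{Im}z)$ and $|e_{N-2}(st)|\le e^{(|s|^2+|t|^2)/2}$. In the variable $\mu$, on bounded sets and for $k\le4$, (R1) therefore gives

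$$\rho_1\le CN,\qquad \rho_k\le CN^k\Big/\prod_j\operatorname{Im}\mu_j. \tag{6}$$

Next we bound the resolvent. A prime denotes deletion of the first row. Let $\mathcal G$ be the event that $\|A\|\le3g$ and that at least $3/4$ of the orthogonal conjugates of $A$, in Haar measure, satisfy $\|A'e_1\|\ge g/2$. Its probability tends to one by (R3) and Markov's inequality.

For any matrix $X$, a random real unit vector $e$ satisfies $\|Xe\|\ge c\|X\|/\sqrt N$ with probability at least $3/4$. Averaging over conjugates gives

$$\mathbb P\big(\mathcal G,\ \|(A-\mu)^{-1}\|\ge t\big)\le2\,\mathbb P\big(\|A'\|\le3g,\ \|A'e_1\|\ge g/2,\ \|(A-\mu)^{-1}e_1\|\ge ct/\sqrt N\big).$$

Condition on such an $A'$. Let $u+\mathrm iv$ be a unit null vector of $(A-\mu I)'$, with its phase chosen so that $u\perp v$ and $\|u\|\ge\|v\|$. The equation $A'(u+\mathrm iv)=\mu(u+\mathrm iv)'$ and the bound on $A'e_1$ imply $\|(u+\mathrm iv)'\|\ge c$. The imaginary part of that equation gives $|\operatorname{Im}\mu|\,\|u'\|\le C\|v\|$. Hence $\|v\|\ge c|\operatorname{Im}\mu|$.

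The number $e_1^T(A-\mu)(u+\mathrm iv)$ has modulus $1/\|(A-\mu)^{-1}e_1\|$. It is a planar Gaussian variable with density at most $CN/|\operatorname{Im}\mu|$. Thus, for bounded $\mu$,

$$\mathbb P\big(\mathcal G,\ \|(A-\mu)^{-1}\|\ge t\big)\le\frac{CN^2}{t^2|\operatorname{Im}\mu|}. \tag{7}$$

As $t\to\infty$, the set where the resolvent norm exceeds $t$ has area $(\pi+o(1))\|l_a\|^2/t^2$ near $\mu_a$. Fatou's lemma therefore gives, for bounded open $\Omega$,

$$\mathbb E\,1_{\mathcal G}\sum_{\mu_a\in\Omega}\kappa_a^2\le CN\int_\Omega|\operatorname{Im}\mu|^{-1}. \tag{8}$$

In the neutral region the area element is comparable to $d\xi\,d\theta/N$. The expected number of real neutral eigenvalues is $O(N^{\gamma-1/2})$. The expected number of nonreal ones with $|\operatorname{Im}\mu_a|\le s(1+|\xi_a|)^{-2}$ is $O(s)$.

Discard these and apply (6) and (8). For fixed $s$ the sum with exponent $5/4$ has bounded expectation on $\mathcal G$, which proves the last assertion. For $s=1/\log N$ the sum in a) has expectation $O(\log^2N)$, which proves a). We may also assume $|\operatorname{Im}\mu_a|\ge N^{-3\gamma}$ on $\mathcal N$. By (6), the expected number of violations of b) is then $O(N^{4\gamma+12\gamma-17\gamma})$.

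For c), put two conjugate pairs first in (R2). Except with probability $O(e^{-c\log^2N})$, the leading $4\times4$ block is within $s=N^{-1/2}\log N$ of a normal matrix $T_0$. Its unit eigenvectors satisfy $\|(T_0-\mu_a)r_a\|=\|(T_0-\mu_a)^*r_a\|\le s$. Hence $|\mu_a-\mu_b|\,|r_a^*r_b|\le2s$. Now use b), a union bound, and the fact that $A^T$ has the law of $A$.

For d), let $s_1\le s_2\le\cdots$ be the singular values of $A-\mu$. Delete $j\ge2$ rows. The sum of the inverse squared singular values of the remaining matrix equals $\sum_i\mathrm{dist}_i^{-2}$, where $\mathrm{dist}_i$ is the distance of row $i$ from the span of the others.

The projection onto the complement of that span has rank $j+1$. Its real part has eigenvalues in $[0,1]$ with sum $j+1$. A shift can only decrease the Laplace transform of a Gaussian quadratic form, so

$$\mathbb Ee^{-t\,\mathrm{dist}_i^2}\le(1+2tg^2/N)^{-(j+1)/2}.$$

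Integration in $t$ gives $\mathbb E\,\mathrm{dist}_i^{-2}\le CN/j$. By interlacing, $\mathbb Es_{2j}^{-2}\le CN^2/j^2$. Together with (7), this gives for $1<q<2$

$$\mathbb E\,1_{\mathcal G}\|R(\zeta)\|_{\rm tr}^q\le C(N\log N)^q|\operatorname{Im}\zeta|^{-q/2}.$$

With probability tending to one, the integral of $\|R\|_{\rm tr}^q$ over the annulus $|\log|\zeta||\le N^{\gamma-1}$ is thus at most $N^{q+\gamma-1+o(1)}$.

The function $R\Pi=R-\sum_{\mathcal N}r_al_a^T/(\zeta-\lambda_a)$ is holomorphic in that annulus. Its value at a point of $\mathbb A$ is its mean over the surrounding disc of radius $N^{\gamma-1}/4$. By Hölder's inequality, $R$ contributes at most $N^{1+(1-\gamma)/q+o(1)}$ to this mean. By b), at most one pole is within $N^{-18\gamma}$ of the center, so by a) the polar terms contribute at most $N^{3/2-\gamma/2+o(1)}$. Taking $q$ close to $2$ proves d). ∎

**Lemma 3:** Let $\mathcal K$ be a compact subset of $\{|\mu|<g,\ \operatorname{Im}\mu>0\}$, and let $\Omega=\Omega_N\subset\mathcal K$ be open with $N|\Omega|$ bounded. The number of eigenvalues in $\Omega$ has mean $N|\Omega|/\pi g^2+o(1)$, and its variance is at most its mean plus $o(1)$. For $t\ge2$,

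$$\mathbb E\,1_{\mathcal G}\,\#\{\mu_a\in\Omega:\kappa_a\notin[1/t,t]\}\le C(\mathcal K,g)\,N|\Omega|/\log t.$$

**Proof:** On a compact neighborhood of $\mathcal K$, replace $e_{N-2}$ by the exponential in (R1) and drop the entries with $s,t$ in the same half-plane. The error is $O(e^{-cN})$. The Pfaffian becomes the determinant of a Hermitian kernel. In the variable $\mu$, this kernel has diagonal $N/\pi g^2+O(1)$ and modulus at most $CNe^{-cN|\mu-\mu'|^2}$. Hence, up to $O(e^{-cN})$,

$$0\le\rho_1(\mu)\rho_1(\mu')-\rho_2(\mu,\mu')\le CN^2e^{-cN|\mu-\mu'|^2},$$

$$\rho_1(\mu)\rho_3(\mu,\mu',\mu'')\le\rho_2(\mu,\mu')\rho_2(\mu,\mu''). \tag{9}$$

The last inequality follows from the Desnanot–Jacobi identity. The mean and variance follow, and (8) bounds the number of large $\kappa_a$.

For the lower bound on $\kappa_a$, condition on the spectrum and put the block of $\mu_a$ first in (R2). The blocks of the left eigenvector satisfy $\|l^{(1)}\|\ge1$ and

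$$l^{(b)T}=\Big(\sum_{b'<b}l^{(b')T}T_{b'b}\Big)(\mu_a-T_{bb})^{-1}.$$

Therefore $\|l_a\|^2\ge\prod_{b>1}(1+Y_b)$, where $Y_b=\|l^{(b)}\|^2/\sum_{b'<b}\|l^{(b')}\|^2$. Given the diagonal blocks and the earlier columns, $Y_b$ is a nonnegative Gaussian quadratic form. Its mean is $m_b\ge g^2/(N|\mu_b-\mu_a|^2)$, and its second moment is at most $3m_b^2$.

Let $f_b=\min(1,g^2/(N|\mu_b-\mu_a|^2))$ if $\mu_b$ lies in a small disc of fixed radius about $\mu_a$, and let $f_b=0$ otherwise. With $\tilde Y_b=f_bY_b/m_b\le Y_b$,

$$\log\kappa_a^2\ge\Big(\sum_bf_b-\log N\Big)+\sum_b(\tilde Y_b-f_b)-\frac12\sum_b\tilde Y_b^2. \tag{10}$$

Given an eigenvalue at $\mu$, the others have intensity $\rho_2(\mu,\cdot)/\rho_1(\mu)$. By (9), under this conditioning $\sum f_b$ has mean $\log N+O(1)$, its variance is at most $\mathbb E\sum f_b^2+o(1)$, and $\mathbb E\sum f_b^2=O(1)$. The middle sum in (10) is a martingale. Thus each of the three terms has bounded absolute mean, and Markov's inequality completes the proof. ∎

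Write $A=O\tilde AO^T$, where $\tilde A$ has the law of $A$ and $O$ is an independent Haar matrix in $SO(N)$. Choose all eigenvectors and singular vectors as images under $O$ of vectors determined by $\tilde A$. Let $\mathcal D$ consist of the following unit vectors and their conjugates:

- the $r_a$ and $l_a/\|l_a\|$ for $a\in\mathcal N$;
- the singular vectors of $S(\zeta)$ for $\zeta$ in an $N^{-10}$-net of $\mathbb A$;
- the columns of $O$.

This set has polynomial size. Define

$$\|x\|_{\mathcal D}=\min\Big\{\sum|t_u|:x=\sum_{u\in\mathcal D}t_uu\Big\},\qquad\|y\|_{\mathcal D'}=\max_{u\in\mathcal D}|u^Ty|.$$

By Lemma 2 d) and the singular value decomposition,

$$\|S(\zeta)y\|_{\mathcal D}\le2N^{3/2-\gamma/3}\|y\|_{\mathcal D'},\qquad\zeta\in\mathbb A. \tag{11}$$

Between net points, use $\|dS/d\zeta\|\le N^3$ and expand the difference in the columns of $O$.

Put $\Phi(u_1,\dots,u_4)=\sum_iu_1(i)u_2(i)u_3(i)u_4(i)$. Let $W(u_1,\dots,u_4)$ be the sum of $(u_1^Tu_2)(u_3^Tu_4)$ over the three pairings of the arguments.

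**Lemma 4:** With probability tending to one, all vectors of $\mathcal D$ satisfy

$$\|u\|_\infty\le N^{-1/2}\log N,\qquad|\Phi-W/N|\le N^{-3/2}\log^5N. \tag{12}$$

Also, $\mathbb E[|c_{ab}|^2\mid\tilde A]\le C(1+\kappa_a^2)$.

Next, let a fixed number of modes in $\mathcal N^+$ be chosen as a function of $\tilde A$. Assume Lemma 2 c), and assume that their $\kappa_a$ are bounded above and below. Define $Z_{ab}$ by

$$c_{ab}=-(2-\delta_{ab})(\mu_a/\lambda_a)(1+\delta_{ab}+\kappa_aZ_{ab}).$$

Given $\tilde A$, and uniformly in it, the $Z_{ab}$ and the $\sqrt Nr_a(i)$, $i\le n$, converge in law to independent nondegenerate circular complex Gaussian variables.

**Proof:** By multilinearity it suffices to prove (12) for real unit vectors. The first bound is the tail bound for a coordinate on the sphere. One has $\mathbb E\Phi=W/(N+2)$. After the coordinates are truncated at $N^{-1/2}\log N$, the function $\Phi$ has Lipschitz constant $4N^{-1}\log^3N$ in $O$. Thus (R4) and a union bound prove (12).

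Since $\mathbb E\|\nabla\Phi\|^2=O(N^{-2})$, (R4) also gives $\operatorname{Var}\Phi=O(N^{-3})$. Together with $W(l_a,r_a,r_b,\bar r_b)=1+\delta_{ab}$, this proves the moment bound.

For the chosen modes, the real and imaginary parts of $\sqrt2r_a$ and $\sqrt2l_a/\|l_a\|$ are asymptotically orthonormal. This follows from Lemma 2 c) and $l_a^Tr_b=\delta_{ab}$. The image under $O$ of an orthonormal basis of their span has the law of $G(G^TG)^{-1/2}$, where $G$ has independent standard Gaussian rows $G_i$. Expanding in $G^TG/N-I=O(N^{-1/2})$ gives

$$N^{3/2}(\Phi-W/N)=N^{-1/2}\sum_i{:}G_i(u_1)G_i(u_2)G_i(u_3)G_i(u_4){:}+o(1)$$

in probability, where the colons denote the Wick product.

The variable $Z_{ab}$ is this expression at $(l_a/\|l_a\|,r_a,r_b,\bar r_b)$. It corresponds to ${:}\eta_a\zeta_a\zeta_b\bar\zeta_b{:}$, with all $\eta_a,\zeta_a$ independent standard complex Gaussians. These products are circular and are orthogonal for distinct $(a,b)$. The central limit theorem applies, and the first $n$ rows do not affect its limit. ∎

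We can now find the system of Lemma 1 inside the network. Let $D_0$ be a $d\times d$ matrix whose first $n$ rows form $\pi L$.

**Lemma 5:** Let $\epsilon_0,\epsilon_1>0$. For every sufficiently large $K$ there is $C_1$ such that, for large $N$ and with probability at least $1-\epsilon_0$, some $d$ modes of $\mathcal N^+$, labeled $1,\dots,d$, have the following properties.

a) With $\mathbf c=(c_{ij})_{i,j\le d}$, the pair $\varrho=(2\xi_j/K)_j$, $B=2\operatorname{Re}\mathbf c$ belongs to $\mathcal U$. The matrix $D=(\operatorname{Im}\mathbf c)B^{-1}$ is within $\epsilon_1$ of $D_0$.

b) $|\sqrt Nr_j(i)-\delta_{ij}|\le\epsilon_1$ for $i\le n$ and $j\le d$.

c) Every other $a\in\mathcal N^+$ satisfies

$$\max_{j\le d}|c_{aj}|\le C_1(1+|\xi_a|)^{5/8},\qquad\Big|\xi_a+K\sum_{j\le d}\operatorname{Re}c_{aj}\,I_j^*\Big|\ge1/C_1.$$

**Proof:** By (2), some closed arc of $|\mu-\alpha|=1$ lies in the open upper half-disc. Let $\Omega$ be the region over this arc where $2\xi/K$ belongs to a small fixed interval around $1$. Then $N|\Omega|$ is asymptotically proportional to $K$.

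Apply Lemma 3 with the inequalities of Chebyshev and Markov. There is $t$, independent of $K$, such that for large $K$ and $N$ the region contains at least $cK$ modes with $\kappa_a\in[1/t,t]$, with probability at least $1-\epsilon_0/4$.

Split these modes into disjoint $d$-tuples, using only $\tilde A$. A tuple satisfies a) if its matrix $\mathbf c$ is close to $B_0/2+\mathrm iD_0B_0$. By Lemma 4, the tuples satisfy a) and b) asymptotically independently, each with probability at least some $\pi_0>0$ that does not depend on $K$. Choose $m_0$ with $(1-\pi_0)^{m_0}<\epsilon_0/4$, and take $K$ large enough to provide $m_0$ tuples.

For each mode $j$ in these tuples, $\sum_a|c_{aj}|^2(1+|\xi_a|)^{-5/4}$ is bounded in probability by Lemmas 2 and 4. This gives the first inequality of c). It also gives the second whenever $|\xi_a|$ exceeds a constant $K'$.

The number of modes with $|\xi_a|\le K'$ is bounded in probability. By (6) and (R3), those in $\mathcal N^+$ lie in a fixed compact subset of the open upper half-disc with probability close to one. By Lemma 3, their $\kappa_a^{\pm1}$ are bounded in probability.

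Apply Lemma 4 to all of these modes. In the limit, given the coefficients within a tuple, the expression in the second inequality is Gaussian with variance bounded below, since $|I^*|\ge c$. It is therefore unlikely to be near zero. A union bound and an enlargement of $C_1$ finish the proof. ∎

For the rest of this section, let $A$ satisfy Lemma 2, (12), and Lemma 5. Constants may depend on $K$ and $C_1$ but not on $A$. Put

$$h=K/N,\qquad\delta=N^{-\gamma/4},$$

and call $\tau=hk$ the slow time. Given $C_2$, call a Lipschitz function $P=p/2+\mathrm i\varphi:\mathbb R\to\mathbb C^d$ *admissible* if

$$|p|\le C_2,\qquad|\dot P|\le C_2,\qquad\Big|\int_\tau^{\tau'}(e^p-I^*)\Big|\le C_2+\frac{|\tau'-\tau|}{\log N}. \tag{13}$$

For functions of slow time, write $\|P\|_{1,\eta}=\operatorname{ess\,sup}e^{-\eta|\tau|}(|P|+|\dot P|)$. Associate with $P$ the amplitudes

$$v_j(k)=\sqrt K\,e^{\mathrm ik\theta_j+P_j(hk)},\qquad j\le d. \tag{14}$$

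**Lemma 6:** Fix $C_2$ and a sufficiently small $\eta>0$. For large $N$, one can assign to each admissible $P$ a function $\mathcal E[P]$ and a real sequence $x(k)$, $k\in\mathbb Z$, with the following properties.

a) $|\mathcal E[P]|\le\delta$ and $e^{-\eta|\tau|}|\mathcal E[P]-\mathcal E[P']|\le\delta\|P-P'\|_{1,\eta}$.

b) $\|x(k)-2\operatorname{Re}\sum_{j\le d}v_j(k)r_j\|_{\mathcal D}\le\delta$, and $|l_j^Tx(k)-v_j(k)|\le\delta$ for $j\le d$.

c) If $\dot P=\varrho/2+\mathbf ce^p+\mathcal E[P]$, then $x$ is a trajectory of (1).

**Proof:** *Step 1: Norms for sequences.* Let $y$ take values in a complex normed space. Define $[y]_m$ as the least total variation of a measure $\hat y$ such that $y(k)=\int e^{\mathrm ik\theta}d\hat y(\theta)$ on the window $|k-mN|\le N$. Put

$$\|y\|_0=\sup_m[y]_m,\qquad\|y\|_\eta=\sup_me^{-\eta K|m|}[y]_m,\qquad\eta K\le1/2.$$

Three facts are needed.

(W1) Multilinear maps keep their norms with respect to $[\cdot]_m$. By Taylor expansion, a holomorphic map bounded by $\mathsf b$ on a ball acts on sequences in the concentric ball of one sixth the radius. Its bound and Lipschitz constant are $O(\mathsf b)$ on each window.

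(W2) For scalar $y$, $[e^{\mathrm ik\theta}y]_m$ is at most $C$ times the maximum of $|y(k)|+N|y(k+1)-y(k)|$ on the window. This holds because a compactly supported Lipschitz function of $k/N$ has an integrable Fourier transform.

(W3) Let a transfer function $T(\zeta)$ be holomorphic, with operator norm at most $\mathsf b$, on $|\log|\zeta||\le1/N$. Its convolution operator then has norm at most $C\mathsf b$ in both $\|\cdot\|_0$ and $\|\cdot\|_\eta$.

To prove (W3), use the partition of unity by tent functions $\chi_l$ supported on the windows. As in (W2), $\chi_l(k)e^{\mp(k-lN)/N}$ is the Fourier transform of a measure of bounded variation. Hence $\chi_ly$ is, on all of $\mathbb Z$, a superposition of sequences $\zeta^{k-lN}$ with $|\zeta|=e^{\pm1/N}$ and total weight at most $C[y]_l$. Convolution multiplies each of them by $T(\zeta)$. Choosing the sign that decays toward window $m$ gives $[Ty]_m\le C\mathsf b\sum_le^{-|m-l|}[y]_l$.

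*Step 2: The nonneutral modes.* Write $x=\sum_{\mathcal N}z_ar_a+w$, with $w=\Pi x$. Give $z$ the $\ell^1$ norm, and give $w$ the norm

$$|w|_\Pi=\|w\|_{\mathcal D}+N^{\gamma-1}\sup_{\zeta\in\mathbb A}\|S(\zeta)w\|_{\mathcal D}.$$

The resolvent identity gives

$$S(\zeta)S(\zeta_0)=\frac{(\zeta_0+\alpha)S(\zeta_0)-(\zeta+\alpha)S(\zeta)}{\zeta-\zeta_0}.$$

Let $|\log|\zeta_0||\le1/N$. On the boundary of $\mathbb A$ one has $|\zeta-\zeta_0|\ge cN^{\gamma-1}$. The maximum principle therefore gives $|S(\zeta_0)y|_\Pi\le C\sup_{\mathbb A}\|S(\zeta)y\|_{\mathcal D}$. With (11), this yields

$$|S(\zeta_0)w|_\Pi\le CN^{1-\gamma}|w|_\Pi,\qquad|S(\zeta_0)y|_\Pi\le CN^{3/2-\gamma/3}\|y\|_{\mathcal D'}. \tag{15}$$

On any fixed complex ball in $(z,w)$, (12) implies

$$\|\phi(x)+x^3/3\|_{\mathcal D'}\le N^{-2+o(1)},$$

$$\phi(x)=-\frac{x^Tx}N\,x+Y(x),\qquad\|Y(x)\|_{\mathcal D'}\le N^{-3/2+o(1)}. \tag{16}$$

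For bounded sequences, the equation for $w$ reads $w=S[-(x^Tx)w/N+Y(x)]$, where $S$ acts by convolution. By (W1), (W3), (15), and (16), it is a contraction on the unit ball whenever $\|z\|_0=O(1)$. Its solution has $\|w\|_0\le N^{-\gamma/3+o(1)}$. The same estimates in $\|\cdot\|_\eta$ show that $w$ depends on $z$ with Lipschitz constant $N^{-\gamma/3+o(1)}$.

*Step 3: Normal form for the neutral modes.* These modes satisfy $z_a(k+1)=\lambda_az_a+\mu_al_a^T\phi(x)$. By (12), the cubic part of this equation is at most $(1+\kappa_a)N^{-1+o(1)}$ on a fixed ball. The higher terms are at most $\kappa_aN^{-3/2+o(1)}$. Summed over $a$, the nonlinear part is at most $N^{-1+2\gamma}$.

Call the monomials $z_az_bz_{\bar b}$ in equation $a$ resonant. By Lemma 2 b), every other monomial $z_bz_{b'}z_{b''}$ has $|\lambda_b\lambda_{b'}\lambda_{b''}-\lambda_a|\ge N^{-18\gamma}$. Dividing its coefficient by this difference defines a cubic map $H$ of norm at most $N^{-1+20\gamma}$.

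The substitution $z=v+H(v)$ removes these monomials and leaves an error $O(N^{-2+22\gamma})$. For $a\in\mathcal N^+$, the result is

$$v_a(k+1)=\lambda_av_a\Big(1+\frac1N\sum_{b\in\mathcal N^+}c_{ab}v_bv_{\bar b}\Big)+\frac{E_a}N. \tag{17}$$

Here $E_a$ is the sum of two holomorphic terms. One vanishes at $w=0$ and is bounded by $(1+\kappa_a)N^{o(1)}$. The other is bounded by $N^{-1/3}$. After the solution $w$ of Step 2 is inserted, the size of $E_a$ and its Lipschitz constant in $v$, in either norm, are at most $(1+\kappa_a)N^{-\gamma/3+o(1)}$.

*Step 4: The unselected neutral modes.* Prescribe $v_1,\dots,v_d$ by (14), and require $v_{\bar a}=\bar v_a$. By (W2), these amplitudes are bounded in $\|\cdot\|_0$ and are Lipschitz functions of $P$ in the weighted norms. Rewrite (17) as

$$v_a(k+1)=\lambda_a\Big(1+\frac{m_a(k)}N\Big)v_a(k)+\frac{y_a(k)}N,\qquad m_a(k)=K\sum_{j\le d}c_{aj}e^{p_j(hk)}. \tag{18}$$

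The term $y_a$ consists of $E_a$ and the terms with unselected $b$. The latter have coefficients $|c_{ab}|\le(1+\kappa_a)N^{o(1)}$.

For unselected $a$, we claim that the map from $y_a$ to the bounded solution of (18) has norm at most $C/(1+|\xi_a|)$ in both sequence norms.

If $|\xi_a|$ exceeds a large constant, apply (W3) to $N^{-1}(\zeta-\lambda_a)^{-1}$, which is $O(1/|\xi_a|)$. Since $\|m_a\|_0\le C|\xi_a|^{5/8}$, a Neumann series proves the claim.

Otherwise, (13) shows that the multipliers in (18), taken from $k$ to $k'$, have a product of logarithmic modulus

$$\frac{k'-k}N\Big(\xi_a+K\sum_j\operatorname{Re}c_{aj}I_j^*+o(1)\Big)+O(1).$$

By Lemma 5 c), the Green function is at most $Ce^{-|k-k'|/(2C_1N)}$. For $\eta K\le1/(4C_1)$ this bounds $v_a$. Equation (18) then bounds $N$ times the increments of $e^{-\mathrm ik\theta_a}v_a$, and (W2) proves the claim.

Lemma 2 a) gives $\sum_a(1+\kappa_a)/(1+|\xi_a|)\le2\log^3N$. The equations for the unselected modes therefore define a contraction of the ball $\sum_a\|v_a\|_0\le N^{-0.3\gamma}$.

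A change of $P$ adds the forcing $\lambda_a(m_a-m_a')v_a'$ to (18) and changes $y_a$ as estimated in Step 3. Hence the fixed point depends on $P$ with weighted Lipschitz constant at most $N^{-0.3\gamma+o(1)}$. This defines $x$ and proves b).

*Step 5: The selected modes.* For $j\le d$ and $hk\le\tau<h(k+1)$, define $\mathcal E_j[P](\tau)$ by

$$\frac{\varrho_j}2+(\mathbf ce^{p(\tau)})_j+\mathcal E_j=\frac1h\Big[\frac{\xi_j}N+\log\Big(1+\frac{m_j(k)}N+\frac{y_j(k)}{N\lambda_jv_j(k)}\Big)\Big].$$

The leading terms on the two sides cancel. Since $|v_j|\ge c$ and $\kappa_j\le N^{o(1)}$, the preceding estimates give a). Integrating the differential equation in c) over one step gives (18) for the selected modes. All equations of (1) are then satisfied. ∎

It remains to solve the reduced equation. The rates of the network drift slightly from those of (4), so its clock and phases cannot be predicted from (4) over long times. The next lemma shows that they are nevertheless almost determined by the past of the itinerary.

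**Lemma 7:** For large $N$ and every itinerary $\omega$, there is a trajectory of (1) satisfying Lemma 6 b), with

$$p(\tau)=p_\omega(s_\omega(\tau))+O(\delta),\qquad\varphi(\tau)=D(p(\tau)-\varrho\tau)+\vartheta_\omega(\tau). \tag{19}$$

Here $s_\omega(0)=0$, and $\dot s_\omega-1$ and $\dot\vartheta_\omega$ are $O(\delta)$. Put $\tau_m(\omega)=s_\omega^{-1}(t_m(\omega))$. If $\omega'$ agrees with $\omega$ at all indices up to $m\ge0$, then

$$|\tau_m(\omega)-\tau_m(\omega')|\le C_0+1,\qquad|\vartheta_\omega-\vartheta_{\omega'}|=O(\delta)\ \text{ on }[0,\tau_m(\omega)]. \tag{20}$$

**Proof:** Put $\bar p=p_\omega\circ s$ and $p=\bar p+q$, and define $\varphi$ by (19). Let $e=2\operatorname{Re}\mathcal E[P]$. The equation of Lemma 6 c) follows from

$$\begin{aligned}\dot q&=\mathcal L(\bar p)q+[V(\bar p+q)-V(\bar p)-V'(\bar p)q]+e,\\ \dot s&=1+V(\bar p)^Tq/\|V(\bar p)\|^2,\\ \dot\vartheta&=\operatorname{Im}\mathcal E[P]-De,\end{aligned} \tag{21}$$

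where $\mathcal L=V'-VV^T/\|V\|^2$.

Along $p_\omega$, the system $\dot q=\mathcal Lq$ preserves the line spanned by $V$ and contracts it at rate one. On the quotient by this line it agrees with the variational equation. It therefore has an exponential dichotomy, with uniform constants. By (R5), so does $\dot q=\mathcal L(\bar p)q$ when $\dot s-1$ is small.

For small $\eta\le\eta_0/2$, its Green operator $\mathcal G_{\bar p}$ is bounded from $L^\infty$ to $W^{1,\infty}$, with or without the weight $e^{-\eta|\tau|}$. Furthermore,

$$\mathcal G_{\bar p}-\mathcal G_{\bar p'}=\mathcal G_{\bar p}\big(\mathcal L(\bar p)-\mathcal L(\bar p')\big)\mathcal G_{\bar p'}. \tag{22}$$

Consider the triples $(s,q,\vartheta)$ with $s(0)=0$, $\vartheta(0)=0$, and $|\dot s-1|,|q|,|\dot q|,|\dot\vartheta|\le C_3\delta$. They form a complete metric space under $\|\cdot\|_{1,\eta}$. By (5), the associated $P$ is admissible for large $N$, with a fixed $C_2$. It is also a Lipschitz function of the triple.

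Map a triple to a new one as follows. Apply $\mathcal G_{\bar p}$ to the last two terms of the first equation of (21), and use the resulting $q$ to integrate the other two equations from zero. For large $C_3$ this maps the space into itself. Integration costs a factor $O(1/\eta)$ in the weighted norm. By Lemma 6 a) and (22), the Lipschitz constant of the map is therefore $O(\delta)$. Its fixed point gives the trajectory.

Now keep this fixed triple and replace $\omega$ by $\omega'$. By Lemma 1 c), $\bar p$ changes by $O(e^{-\eta\tau_m(\omega)})$ in $\|\cdot\|_{1,\eta}$. The image of the triple changes by $O(\delta)$ times this amount, and so does the fixed point. Thus $s$ and $\vartheta$ change by $O(\delta)$ on $[0,\tau_m(\omega)]$. Together with $|t_m(\omega)-t_m(\omega')|\le C_0$, this proves (20). ∎

## IV. APPROXIMATION OF STATE-SPACE TRAJECTORIES USING THE UNTRAINED DRNN

In the first theorem, the outputs are simply the first $n$ neurons. Neither the weights nor the output map depends on the target, and the output map does not depend on $A$.

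**Theorem 1:** Let $|\alpha|\le1$, $g>1-|\alpha|$, $n\ge1$, and $\epsilon,\beta>0$. There is a constant $c_*>0$ such that, for all sufficiently large $N$, the network (1) has the following property with probability at least $1-\epsilon$.

For all instants $0\le k_0<k_1<\cdots$ with $k_{\nu+1}-k_\nu\ge\beta N$, and all points $f_0,f_1,\ldots\in[-1,1]^n$, there is an initial state $x(0)$ such that

$$\sup_{\nu\ge0}\ \max_{i\le n}\big|c_*\sqrt N\,x_i(k_\nu)-f_{\nu,i}\big|<\epsilon. \tag{23}$$

The trajectory satisfies $\sup_k\|x(k)\|_\infty\le CN^{-1/2}\log N$.

**Proof:** It suffices to obtain the error $20\epsilon$ for $\epsilon<1$. Apply Lemma 1 with this $\epsilon$, and put

$$T_*=C_0+4+3(J+1).$$

Apply Lemma 5 with $\epsilon_0=\epsilon/2$, with $\epsilon_1$ small, and with $K$ so large that $\beta K\epsilon>T_*+C_0+1$. Note that $C_0$ and $J$ do not depend on $K$. For large $N$, the hypotheses of Lemma 7 hold with probability at least $1-\epsilon$.

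Put $c_*=1/(2\sqrt K)$. Combine Lemma 6 b), (12), Lemma 5 a) and b), Lemma 1 a), and (19). For $i\le n$ and $\tau=hk$, they give

$$\Big|c_*\sqrt N\,x_i(k)-\cos\big(\pi y_i(p_\omega(s_\omega(\tau)))+\psi_i(k)+\vartheta_{\omega,i}(\tau)\big)\Big|\le2\epsilon. \tag{24}$$

The phase $\psi_i(k)=k\theta_i-(D\varrho)_i\tau-\pi y_{0,i}$ does not depend on $\omega$.

Since (1) is autonomous, we may add $\lceil\beta N\rceil$ to every sampling instant and use the state at that time as the initial state. Put $T_\nu=hk_\nu$ for the shifted instants. Then $T_0\ge\beta K$ and $T_{\nu+1}-T_\nu\ge\beta K$.

We construct $\omega$ inductively, starting from $\omega_m=0$ for $m\le0$. Once the symbols up to $m$ are chosen, extend them by zeros to an itinerary $\omega^m$, and put $\hat\tau_m=\tau_m(\omega^m)$.

Let $m_\nu$ be the first $m\ge0$ with $\hat\tau_m\ge T_\nu-T_*$. At that stage, choose $y\in[-1,1]^n$ satisfying

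$$\pi y_i+\psi_i(k_\nu)+\vartheta_{\omega^m,i}(\hat\tau_m)\equiv\arccos f_{\nu,i}\pmod{2\pi},$$

and choose a symbol $y^\nu\in\mathcal A$ within $\epsilon$ of $y$. Set $\omega_{m+1}=y^\nu$ for $m_\nu\le m<m_{\nu+1}$, and use zeros before that. Since $\hat\tau_m\ge m/3$, every $m_\nu$ is finite.

For the completed itinerary, (20) gives $|\tau_m(\omega)-\hat\tau_m|\le C_0+1$ for all $m\ge0$. Consecutive $\tau_m(\omega)$ differ by at most $3$. Hence

$$T_\nu-T_*-C_0-1\le\tau_{m_\nu}(\omega)\le T_\nu-3(J+1).$$

It follows that $T_\nu\in[\tau_m,\tau_{m+1})$ for some $m$ with $m_\nu+J+1\le m<m_{\nu+1}$. The symbols $\omega_{m-J},\dots,\omega_m$ all equal $y^\nu$. By Lemma 1 b), $y(p_\omega(s_\omega(T_\nu)))$ is within $4\epsilon$ of $y^\nu$.

By (20) and $\dot\vartheta=O(\delta)$, the actual phase $\vartheta_\omega(T_\nu)$ differs from the phase used in the choice by $O(\delta)$, uniformly in $\nu$. Thus (24) gives an error of at most $2\epsilon+5\pi\epsilon+O(\delta)<20\epsilon$. The amplitude bound follows from Lemma 6 b) and (12). ∎

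The second theorem controls the output at every step. Its readout uses the logarithms of the powers in a fixed number of modes. The powers themselves would not do, because (5) fixes their time averages.

**Theorem 2:** Let $|\alpha|\le1$, $g>1-|\alpha|$, $n\ge1$, and $\epsilon,\beta>0$. There are an integer $d$, a matrix $L\in\mathbb R^{n\times d}$, and a vector $y_*\in\mathbb R^n$ such that, for all sufficiently large $N$, the following holds with probability at least $1-\epsilon$.

There are $d$ left eigenvectors $l_j$ of $A$ for which the readout

$$Y(x)=L\big(\log|l_j^Tx|^2\big)_{j\le d}+y_* \tag{25}$$

has this property: for every sequence $f(k)\in[-1,1]^n$ with $|f(k+1)-f(k)|\le1/(\beta N)$, there is an initial state such that

$$\sup_{k\ge0}|Y(x(k))-f(k)|<\epsilon.$$

The trajectory satisfies the amplitude bound of Theorem 1.

**Proof:** Use the constants and the event of the preceding proof, and put $y_*=y_0-(\log K)L\mathbf 1$. By Lemma 6 b) and (19),

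$$Y(x(k))=y(p_\omega(s_\omega(hk)))+O(\delta).$$

Delay the target by $\lceil\beta N\rceil$ steps, extend it backward as a constant, and interpolate it linearly. In slow time this gives a function $\tilde f$ with Lipschitz constant $1/(\beta K)$. With $\hat\tau_m$ defined as before, choose $\omega_{m+1}\in\mathcal A$ within $\epsilon$ of $\tilde f(\hat\tau_m)$.

Let $\tau\ge\beta K$ lie in $[\tau_m(\omega),\tau_{m+1}(\omega))$. Then $m>J$. By (20), the symbols $\omega_{m-J},\dots,\omega_m$ were chosen from values of $\tilde f$ at times within

$$3(J+2)+C_0+1=T_*<\beta K\epsilon$$

of $\tau$. They are therefore within $2\epsilon$ of $\tilde f(\tau)$. Lemma 1 b) bounds the error by $4\epsilon+O(\delta)$. Replacing $\epsilon$ by $\epsilon/5$ proves the theorem. ∎

Taking $\beta=1$ gives versions of the two corollaries of [1] on the infinite interval and without learning.

**Corollary 1:** On the event of Theorem 1, consider any set $Z\subset[-1,1]^n$ and any map $F:Z\times\mathbb N\to Z$, continuous or not. For every solution of $z(k+1)=F(z(k),k)$, there is an initial state of (1) such that

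$$\sup_{k\ge0}\ \max_{i\le n}\big|c_*\sqrt N\,x_i(kN)-z_i(k)\big|<\epsilon.$$

**Proof:** Take $k_\nu=\nu N$ and $f_\nu=z(\nu)$. ∎

**Corollary 2:** On the event of Theorem 2, for every curve $f:[0,\infty)\to[-1,1]^n$ with Lipschitz constant at most one, there is an initial state such that $\sup_{k\ge0}|Y(x(k))-f(k/N)|<\epsilon$.

**Proof:** The sequence $f(k/N)$ has increments at most $1/N$. ∎

Finally, neither theorem can hold with its amplitude bound below the threshold in (2).

**Proposition 1:** If $g<1-|\alpha|$, there is $c>0$ such that, with probability tending to one, every trajectory of (1) with $\sup_k\|x(k)\|_\infty\le c$ converges to zero.

**Proof:** By (R3) and the binomial formula, $\|M^m\|\le(m+1)(g+|\alpha|)^m+o(1)$. Fix $m$ for which this is below $1/2$. Along such a trajectory, $\|A\phi(x)\|\le gc^2\|x\|$. For small $c$, it follows that $\|x(k+m)\|\le\frac34\|x(k)\|$. ∎

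## V. CONCLUSION

A sufficiently large Gaussian DRNN with gain above $1-|\alpha|$ can, with high probability, approximate every slowed-down trajectory in a given cube for all time, with no change to its weights. The target is stored entirely in the initial state. In the sampled form of the result, the outputs are fixed neurons with a fixed amplification. Weight learning is therefore not necessary for approximation capability as such.

The result has definite limits. The slowdown is proportional to $N$, and no explicit bound on the required $N$ is given. The trajectories constructed are unstable, so the initial state must be exact and the network free of noise. A system with an input is covered only when the input sequence is known in advance. The sharpness of the threshold is proved only for small trajectories, and the critical gain is not treated. Whether an untrained network can follow arbitrary trajectories for all time without slowdown is not decided here.
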